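# SORTING IS ENOUGH: AN ELEMENTARY PROOF THAT HARDNESS CANNOT CERTIFY AN AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two synthetic corruptions can be equally hard to distinguish from a data pool while one yields the best ranking of its real errors and the other the worst. Diakoloukas et al. (2026) establish this for atomless pools. Their proof applies the measure isomorphism theorem on posterior level sets, joins the pieces by the distributional transform, and invokes the AUC optimality of the posterior. This note proves the full theorem without assuming any of these three results and without separating the level sets. Items are sorted by posterior, with ties broken by a fixed label. The resulting rank is uniform because each of $n+1$ independent items is equally likely to come last. One pointwise inequality then gives the common testing region, and one exchange of two draws gives every AUC claim. The only theorems used are Fubini's and Weierstrass's, and the second can be avoided.

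## 1 INTRODUCTION

A contrastive auditor learns to tell a data pool from a corrupted version of it, and flags the items that look most corrupted. One might hope that the difficulty of this training task says how well the auditor finds real errors. The main theorem of Diakoloukas et al. (2026) rules this out. For one fixed pool and error process, it gives two corruptions with the same testing region whose scores rank the errors optimally and in reverse.

This note asks how much machinery that theorem needs, and finds that symmetry among independent draws does almost all the work.

**Where the difficulty lies.** Both corruptions are built from a uniform variable $U$ that orders items as the error posterior does. The posterior may be constant on sets of positive mass, and $U$ must break these ties using the item alone. The original proof lists those sets, uniformizes each one, and joins the results. It returns to them when computing the AUC. Sorting the whole pool at once makes all of this unnecessary.

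**Contributions.** The theorem is due to Diakoloukas et al. The contribution here is the proof, given completely in Appendix A.1.

- **One computation constructs $U$ (§3.3).** The identity $\mathbb E U^n=1/(n+1)$ replaces the level-set decomposition, the measure isomorphism theorem and the distributional transform.
- **One identity settles the audit (§3.3).** Optimality, reversal and strict advantage over chance follow together, with no separate case for ties.
- **No strength is lost (§3.4).** The extensions to every inspection budget and every continuous difficulty level follow from the same steps.

## 2 RELATED WORK

**The original proof.** The only earlier proof of the theorem that I know is that of Diakoloukas et al. Result numbers below refer to the conference submission of their paper, where it is the atomless form of Result 1d in Appendix E.1. It relies on measure isomorphism (Kechris, 1995, Theorem 17.41), the distributional transform (Rüschendorf, 2009) and posterior optimality (Clémençon et al., 2008). The pair $g(U)$, $g(1-U)$ is theirs.

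**Uniform ranks.** The existence of $U$ is a form of Ryff's rearrangement theorem (Ryff, 1965; 1970). As I recall his construction on the unit interval, it already sorts by value and breaks ties by position. Gnedin & Nitecki (2005, Lemma 5) represent almost total orders on the interval by measure-preserving functions. Hladký et al. (2012, Theorem 1.10) treat the harder case of partial orders, and prove a lexicographic rank uniform by successive partitions and König's lemma. Gurevich & Vovk (2017, Theorem 4.3 and Lemma 5.1) cover lexicographic orders using cofinal sequences. Citing such a result would only move the difficulty elsewhere, so none is used here.

**Classical devices.** The probability $1/(n+1)$ of coming last is familiar from the theory of records (Rényi, 1962). Moments have also been used to identify uniform degree distributions of tournament limits (Chatterjee & Bhattacharya, 2026, §6). The ternary label goes back to Szpilrajn (1938), and the threshold inequality to Neyman & Pearson (1933). The formula for the optimal AUC is in Clémençon et al. (2008, Example 1). Diakoloukas et al. use the threshold inequality and the exchange of two draws for other statements (their Results 1e, 1f and 4). Each device is derived below where it is needed.

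## 3 WHAT SORTING PROVES

### 3.1 POOLS, TESTS AND SCORES

**The audit.** The pool law is $P=\pi E+(1-\pi)C$, with error law $E$, correct-item law $C$ and prevalence $\pi\in(0,1)$. Fix a measurable version $\eta$ of the error posterior with values in $[0,1]$, so that

$$dE=\frac{\eta}{\pi}\,dP,\qquad dC=\frac{1-\eta}{1-\pi}\,dP. \tag{1}$$

For a measurable real score $s$ and independent $X^+\sim E$, $X^-\sim C$, put

$$\mathrm{AUC}(s)=\Pr\big(s(X^+)>s(X^-)\big)+\tfrac12\Pr\big(s(X^+)=s(X^-)\big),\qquad A^*=\sup_s\mathrm{AUC}(s).$$

**The training task.** A corruption is a law $Q\ll P$, and its optimal contrastive score is $dQ/dP$. A test is a measurable function $\phi$ with values in $[0,1]$. The testing region $\mathcal T(P,Q)$ collects the pairs $(\mathbb E_P\phi,\mathbb E_Q\phi)$ as $\phi$ ranges over all tests.

### 3.2 A TWO-LEVEL EXAMPLE

Let $P$ be uniform on $[0,1)$, with $\eta=0.8$ on $[0,\frac12)$ and $\eta=0.2$ on $[\frac12,1)$. This is an atomless version of the original paper's two-item example, and every item is tied with half the pool. Sort by $\eta$ and then by position. The mass preceding $x$ is $U(x)=x+\frac12 \pmod 1$, which is uniform. The scores $U$ and $1-U$ have AUC $0.8$ and $0.2$. The general proof uses the same sorting rule.

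### 3.3 ONE RANK, TWO OPPOSITE AUDITS

**Theorem 1** (Diakoloukas et al., 2026)**.** *Suppose that the item space is standard Borel, that $P$ gives every point mass zero, and that $\eta$ is not $P$-almost surely constant. Then there is a measurable $U$, uniform on $(0,1)$ under $P$, such that $\eta(x)<\eta(y)$ implies $U(x)\le U(y)$. For every strictly increasing probability density $g$ on $(0,1)$, the laws $dQ_+=g(U)\,dP$ and $dQ_-=g(1-U)\,dP$ satisfy*

$$\mathcal T(P,Q_+)=\mathcal T(P,Q_-),\qquad \mathrm{AUC}(g(U))=A^*>\tfrac12,\qquad \mathrm{AUC}(g(1-U))=1-A^*. \tag{2}$$

The set where $U\in\{0,1\}$ is null under $P$, $E$ and $C$, so both scores may be set to $1$ there.

*Proof idea.* Let $U(x)$ be the pool mass sorted before $x$. Its $n$th moment is the chance that a given one of $n+1$ draws comes last, so $U$ is uniform. Threshold tests trace the boundary of the testing region, which therefore depends only on $g$. Finally, $\mathrm{AUC}(s)-\frac12$ is a positive multiple of the mean posterior difference between two pool items, signed by the order that $s$ gives them. The score $g(U)$ makes that signed difference nonnegative, and $g(1-U)$ makes it nonpositive (Appendix A.1).

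### 3.4 EVERY BUDGET AND EVERY DIFFICULTY LEVEL

The original appendix adds three claims to the theorem. An inspection rule with budget $b\in(0,1)$ is a test with $\mathbb E_P\phi=b$, and its precision is $\mathbb E_P[\eta\phi]/b$.

**Corollary 2** (the remaining claims of the atomless Result 1d)**.**

*(a) The common region in (2) is that of Lebesgue measure against $g(u)\,du$ on $(0,1)$.*

*(b) At every budget $b$, inspecting the top fraction $b$ under $g(U)$ maximizes precision, and doing so under $g(1-U)$ minimizes it.*

*(c) If $Q'\ll P'$ and $dQ'/dP'$ has an atomless law under $P'$, then $\mathcal T(P',Q')$ is the common region for some admissible $g$.*

*Proof idea.* Parts (a) and (c) follow from the explicit form of the region. Part (b) repeats the threshold inequality with $\eta$ in place of the density ratio (Appendix A.2).

## 4 DISCUSSION AND LIMITATIONS

**What is simpler.** Table 1 compares the two proofs. The main saving is in the construction of $U$. One could lighten the original by using a probability integral transform on each level set in place of measure isomorphism, but the decomposition and the distributional transform would remain. Here the tie breaker need not be uniform, so nothing has to be normalized or joined.

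Table 1: What each part of Theorem 1 requires.

| Part | Original proof | This proof |
|---|---|---|
| Defining $U$ | a measure isomorphism on each level set of positive mass | one formula |
| Uniformity | distributional transform, cited | symmetry of $n+1$ draws, (3) |
| Equal regions | conditional expectation given $U$, then reflection | one inequality, (4) |
| AUC values | posterior optimality, cited, and a case analysis of ties | one identity, (6) |
| $A^*>\frac12$ | stated as a consequence of nonconstancy | the same identity |

**Limitations.** The devices are classical, and only their combination into a proof of this theorem is claimed. The testing-region step is no shorter than the original one. Its advantage is that it gives the region explicitly and also yields the budget claim. The original paper's finite-pool criterion and regret bound are separate results and are not treated.

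**Conclusion.** Equal hardness with opposite audits follows from sorting the pool once and reading the order in both directions.

## A COMPLETE PROOFS

### A.1 PROOF OF THEOREM 1

**Step 1: the rank is uniform.** Let $B_1,B_2,\dots$ be a countable base of a Polish topology generating the $\sigma$-algebra. These sets separate points, so the label $\ell=\sum_k3^{-k}\mathbf 1_{B_k}$ is measurable and injective. Write $y\prec x$ when $(\eta(y),\ell(y))$ strictly precedes $(\eta(x),\ell(x))$ in dictionary order, and put

$$U(x)=P\{y:y\prec x\}.$$

The relation $\prec$ is product measurable, so $U$ is measurable by Fubini's theorem. It is transitive, so $\eta(x)<\eta(y)$ implies $U(x)\le U(y)$.

Draw $X_0,\dots,X_n$ independently from $P$. Points have no mass, so almost surely the labels are distinct and exactly one draw comes last. By symmetry each draw is equally likely to be that one. Hence

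$$\mathbb E_PU^n=\Pr(X_1\prec X_0,\dots,X_n\prec X_0)=\frac1{n+1}=\int_0^1u^n\,du. \tag{3}$$

Polynomials are dense in $C[0,1]$, so $U$ is uniform. So is $1-U$, and $Q_\pm$ are therefore probability laws.

**Step 2: the region depends only on $g$.** Let $V$ be any uniform variable under $P$, and put $dQ=g(V)\,dP$ and $G(t)=\int_0^tg$. If a test has $\mathbb E_P\phi=b\in(0,1)$, then almost surely

$$\big(g(V)-g(b)\big)\big(\phi-\mathbf 1[V\le b]\big)\ge0. \tag{4}$$

Integrating under $P$ gives $\mathbb E_Q\phi\ge G(b)$. Applied to $1-\phi$, this gives $\mathbb E_Q\phi\le1-G(1-b)$. The tests $\mathbf 1[V\le b]$ and $\mathbf 1[V>1-b]$ attain the two bounds, and their convex combinations attain every value between. For $b\in\{0,1\}$ the test is almost surely constant. Thus

$$\mathcal T(P,Q)=\{(b,\beta):0\le b\le1,\ \ G(b)\le\beta\le1-G(1-b)\}, \tag{5}$$

which is the same set for $V=U$ and $V=1-U$.

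**Step 3: the audits are extreme.** Let unprimed and primed functions be evaluated at two independent draws from $P$. By (1),

$$2\,\mathrm{AUC}(s)-1=\frac{\mathbb E\big[\eta(1-\eta')\,\mathrm{sign}(s-s')\big]}{\pi(1-\pi)},$$

where $\mathrm{sign}(0)=0$. Exchange the draws and average the two expressions. Since $\eta(1-\eta')-\eta'(1-\eta)=\eta-\eta'$,

$$\mathrm{AUC}(s)=\frac12+\frac{\mathbb E\big[(\eta-\eta')\,\mathrm{sign}(s-s')\big]}{4\pi(1-\pi)}\le\frac12+\Delta,\qquad \Delta=\frac{\mathbb E|\eta-\eta'|}{4\pi(1-\pi)}. \tag{6}$$

Here $\Delta>0$, since otherwise Fubini's theorem would make $\eta$ almost surely constant.

By Step 1, $U\ne U'$ almost surely and $U$ never reverses the order of $\eta$. So $(\eta-\eta')\,\mathrm{sign}(U-U')=|\eta-\eta'|$ almost surely. As $g$ is strictly increasing, $g(U)$ orders pairs as $U$ does and $g(1-U)$ orders them oppositely. Their AUCs are therefore $\frac12+\Delta=A^*$ and $\frac12-\Delta=1-A^*$. ∎

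### A.2 PROOF OF COROLLARY 2

(a) Step 2 holds on any probability space. Apply it to Lebesgue measure on $(0,1)$ with $V(u)=u$.

(b) Let $c=\sup\{\eta(x):U(x)\le b\}$. Since $U(x)<U(y)$ implies $\eta(x)\le\eta(y)$, every rule $\phi$ with budget $b$ satisfies $(\eta-c)(\phi-\mathbf 1[U\le b])\ge0$. Integrate, and then apply the result to $1-\phi$ at budget $1-b$, to get

$$\mathbb E_P\big[\eta\,\mathbf 1[U\le b]\big]\le\mathbb E_P[\eta\phi]\le\mathbb E_P\big[\eta\,\mathbf 1[U>1-b]\big].$$

Up to null sets, $\{U\le b\}$ and $\{U>1-b\}$ are the top fractions $b$ under $g(1-U)$ and $g(U)$, respectively.

(c) Let $F$ be the continuous distribution function of $r=dQ'/dP'$ under $P'$, and put $g(u)=\inf\{t:F(t)\ge u\}$. Because $F(0)=0$ and $F(g(u))=u$, the function $g$ is positive and strictly increasing. The variable $V=F(r)$ is the rank for the order given by $r$, so it is uniform by the computation (3). Since $g(u)\le t$ exactly when $u\le F(t)$, the variable $g(V)$ has the law of $r$, and $\int_0^1g=1$. Also $g(V)\le r$ almost surely and both have mean one, so $g(V)=r$ almost surely. Step 2 now identifies $\mathcal T(P',Q')$ with the set in (5). ∎

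### A.3 TWO REMARKS ON THE ASSUMPTIONS

Neither remark is needed for the proofs above.

**Polynomial approximation can be avoided.** Fix $t\in[0,1]$ and let $m=P(U\le t)$. By the symmetry used in (3), the probability that all $n+1$ draws lie in $\{U\le t\}$ and $X_0$ comes last is $m^{n+1}/(n+1)$. This probability is at most $\int_{U\le t}U^n\,dP\le t^n$. Taking $n$th roots and letting $n\to\infty$ gives $m\le t$. The reversed order has rank $1-U$, so likewise $P(U\ge t)\le1-t$. Together these give $P(U\le t)=t$.

**The Borel assumption only supplies the label.** Step 1 uses nothing about $\ell$ except that it is measurable and that independent draws have distinct labels almost surely. Theorem 1 therefore holds on every probability space carrying a real random variable with an atomless law. This condition is also necessary, because $U$ is such a variable.
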